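# Search trees, learned clauses and short proofs: a conditional exponential lower bound for search with arbitrary polynomial-time inference on random Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete Satisfiability solvers combine search with inference, and the known lower bounds on random instances fix the inference rule in advance. We remove this restriction under one assumption, a nondeterministic form of Feige's hypothesis: random 3-SAT instances with $O(N\log N)$ clauses have no polynomial-size refutations in any proof system. We deduce that, at every fixed ratio $\alpha$ in the unsatisfiable phase, any algorithm that splits on variables and prunes with a sound polynomial-time test builds a tree of $2^{\Omega(N/(\alpha\ln\alpha))}$ nodes. This exponent is within a factor $O(\ln\alpha)$ of that of plain backtracking. The complexity remains exponential if the algorithm may also store implied clauses, each obtained by arbitrary polynomial-time reasoning from earlier ones. Both bounds extend to $k$-SAT. Under the same assumption, such solvers take exponential time with constant probability on satisfiable 3-SAT instances just below the threshold, if they begin with the generalized unit clause heuristic and do not restart.

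PACS Numbers: 02.10, 02.50, 89.70

---

Take $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ clauses, each a disjunction of $k\ge3$ literals on distinct variables. The $k$-SAT problem asks whether some assignment satisfies them all. The DPLL procedure [1] decides this by splitting on a variable, propagating unit clauses, and abandoning any branch on which a clause is violated. Its complexity is the size of the resulting search tree, written $2^{N\omega}$.

Throughout, the clauses of the instance $F$ are independent and uniform, $k$ and $\alpha$ are fixed, and "w.h.p." means with probability tending to one as $N\to\infty$. Random 3-SAT is w.h.p. satisfiable below a threshold $\alpha_C$ and unsatisfiable above it [2]. Cocco and Monasson [3] described the search on such instances as a trajectory in the phase diagram of 2+p-SAT, the mixture of 2- and 3-clauses. In their picture, an exponential tree grows whenever the trajectory starts in, or enters, the unsatisfiable phase. For the generalized unit clause heuristic (GUC), which satisfies a random literal of a random shortest clause, they predicted $\omega\simeq0.292/\alpha$ at large $\alpha$. Monasson later derived this value for the expected size [4]. They also suggested that the picture may apply to branch and bound algorithms in general.

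Rigorous support exists for particular kinds of inference. Resolution needs exponential size above the threshold [5], and resolution-based search is exponential on some satisfiable instances [6,7]. At large $\alpha$, DPLL achieves $\omega=O(\alpha^{-1/(k-2)})$ [8], and for $k=3$ no splitting rule improves the power of $\alpha$ [9]. Sum-of-squares relaxations need linear degree [10]. These results leave open whether some other polynomial-time routine, unable to refute $F$ on its own, could cut the tree down once a few well-chosen variables have been assigned.

In this letter we show that it cannot, unless slightly denser random instances have short refutations that use no search at all.

A *proof system* is a polynomial-time algorithm $V$ that reads a CNF formula and a string, called a proof, and accepts only if the formula is unsatisfiable. Fix $V$ and a constant $b\ge2$. A formula is *easy* if it has an accepted proof, and formula and proof together have length at most $N^b$. We identify a partial assignment with a conjunction of unit clauses, and consider two models of search.

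A *search tree* for $F$ is a binary tree whose internal nodes split on variables, such that $F\wedge\tau$ is easy for the partial assignment $\tau$ at every leaf. The splitting variables may be chosen with unlimited computing power. Any polynomial-time pruning test that never rejects a satisfiable node defines a proof system, with its random bits, if any, as the proof. An inferred literal is a split with one easy child, so propagation changes the size by a factor $O(N)$ at most.

A *derivation* of length $T$ is a sequence of clauses $D_1,\dots,D_T$ in the variables of $F$. For each $i$ there must be a set $\Gamma_i$ of earlier clauses such that $F\wedge\Gamma_i\wedge\neg D_i$ is easy. This includes clause learning with restarts, strengthened by any sound polynomial-time reasoning. A single step may use Gaussian elimination, semidefinite programming or new variables, but only implied clauses are kept between steps.

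Some assumption is unavoidable: if NP = coNP, the root of the tree can already be easy. We use the following one.

**Hypothesis H.** *For every proof system, all constants $a,C>0$ and all large $N$, a random 3-SAT instance with $N$ variables and $\lceil CN\ln N\rceil$ clauses has a proof of length at most $N^a$ with probability at most $1/2$.*

This is the nondeterministic version [11] of Feige's hypothesis [12], taken at logarithmic instead of constant ratio. The best known polynomial-size proofs require order $N^{1.4}$ clauses [13].

**Theorem 1.** *Assume H. For each $k\ge3$ there is $c_k>0$ with the following property. Let $\alpha\ge2$ and*

$$\varepsilon=\frac{c_k}{\alpha^{1/(k-2)}\ln\alpha}.$$

*Then, for every $V$ and $b$, w.h.p.:*

*(a) Every search tree for $F$ has at least $2^{\varepsilon N}$ leaves.*

*(b) If a clause $D$ with $|D|\le\varepsilon N$ literals occurs in a derivation of length at most $2^{\varepsilon^2N}$, then $D$ is implied by the clauses of $F$ lying inside some set of at most $16|D|\ln\alpha$ variables. In particular, no such derivation contains the empty clause.*

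The exponents do not depend on $V$ or $b$. Table 1 compares them with earlier values. Part (a) also shows that, in the unsatisfiable phase, $F$ has no strong backdoor [14] of fewer than $\varepsilon N$ variables to any fixed polynomial-time subsolver.

Applied directly, H gives only superpolynomial bounds. We assume no exponential hardness, which matters now that a refutation of the exponential time hypothesis has been claimed (see [15]). Nor should (a) be expected to follow from a hardness assumption about all algorithms. When $\alpha$ grows as a power of $N$, spectral methods refute 3-SAT with an exponent of order $1/\alpha^2$, up to logarithmic factors [16]. The closest precedents we know are worst-case theorems of Paturi and Pudlák and of Drucker [17], which derive very small success probabilities for polynomial-time SAT algorithms from much weaker hardness assumptions.

The difficulty is that the algorithm reads all of $F$ and then chooses among exponentially many nodes. The instance at the chosen node need not be distributed as 2+p-SAT, and H says nothing about exponentially rare instances. We therefore isolate a family of nodes that no search can avoid, and contract the instance at each of them to a pure 3-SAT formula. However the node is chosen, the law of this formula turns out to be well spread. A theorem on fractional expectation thresholds [18] then places one such formula inside almost every instance with $CN\ln N$ clauses.

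We first describe the nodes. Lemmas 1–3 adapt standard tools: expansion and matchings [5,9], closure operators [19], and the greedy removal of wide clauses [20]. From now on $N$ is large. Put $L=\lceil\ln\alpha\rceil+6$, so that $L+3\le16\ln\alpha$. For a set $W$ of variables, let $e(W)$ count the clauses of $F$ *inside* $W$, meaning that all their variables belong to $W$. Define

$$d_j(W)=|W|-\Big(1+\frac jL\Big)e(W),\qquad j=1,2,3 .$$

Call $W$ *small* if $|W|\le\rho N$, where $\rho=\gamma_k\alpha^{-1/(k-2)}$. Call $F$ *sparse* if $d_3(W)\ge0$ for every small $W$.

**Lemma 1.** *For a sufficiently small $\gamma_k>0$, w.h.p. $F$ is sparse.*

*Proof.* Let $\theta=1+3/L\le3/2$. If $W$ is small and $d_3(W)<0$, then $r=\lfloor|W|/\theta\rfloor+1\le\rho N$ clauses lie inside a set of $u=\lfloor\theta r\rfloor$ variables. For given $r$, this has probability at most

$$\binom Mr\binom Nu\Big(\frac uN\Big)^{kr}\le\Big[C_k\,\alpha\,(r/N)^{k-2-3/L}\Big]^r,\qquad C_k=e^{5/2}(3/2)^k .$$

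We have $k-2-3/L\ge1/2$ and $L\ge\ln\alpha$, so the bracket is at most $C_ke^3\gamma_k^{1/2}$. Choose $\gamma_k$ to make this at most $1/2$. The $r$-th term is then at most $2^{-r}$, and it tends to zero for fixed $r$. Hence the sum over $r$ tends to zero. ∎

In Lemmas 2–4, $F$ is sparse. For small $W$ we then have $e(W)\le Ld_2(W)$, which gives

$$0\le d_2(W)\le d_1(W)\le2d_2(W),\qquad |W|\le(L+3)\,d_2(W). \tag{1}$$

Set

$$q=\frac{\rho N}{2(L+3)},\qquad h=\lfloor q/10\rfloor,\qquad c_k=\gamma_k/700,$$

so that $h\ge2\varepsilon N$. A small set $B$ is *closed* if $d_1(B)\le q$ and $d_1(W)\ge d_1(B)$ for every small $W\supseteq B$. By (1), the empty set is closed, and closed sets have at most $\rho N/2$ elements. If $B$ is closed, $Y$ is disjoint from $B$, and $B\cup Y$ is small, then

$$|Y|\ge(1+1/L)\,\big[e(B\cup Y)-e(B)\big]. \tag{2}$$

A *position* is an assignment $\sigma$ of a closed set $B$ that satisfies every clause inside $B$. Its *cost* is $d_1(B)$.

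**Lemma 2.** *Let $B$ be closed.*

*(i) If $d_1(B)+|Y|\le q$, there is a closed set $\mathrm{cl}(B\cup Y)\supseteq B\cup Y$ with $d_1\le d_1(B)+|Y|$ that is contained in every closed superset of $B\cup Y$.*

*(ii) If $B'\supseteq B$ is closed, every position on $B$ extends to a position on $B'$. The value of any one variable of $B'\setminus B$ may be prescribed.*

*Proof.* (i) The set $B\cup Y$ is small and has $d_1\le d_1(B)+|Y|$. Among its small supersets that minimize $d_1$, take one, $W$, that is minimal under inclusion. It is closed. If $W'\supseteq B\cup Y$ is also closed, then $W\cup W'$ is small. Since $d_1$ is submodular,

$$d_1(W\cap W')\le d_1(W)+d_1(W')-d_1(W\cup W')\le d_1(W).$$

Minimality gives $W\subseteq W'$.

(ii) By (2), any $r\ge1$ clauses inside $B'$ but not inside $B$ involve more than $r$ variables of $B'\setminus B$. At least $r$ of these differ from the prescribed variable. Hall's theorem gives each such clause a variable of its own, which we set to satisfy it. The remaining variables are set arbitrarily. ∎

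**Lemma 3.** *Let $\sigma$ be a position of cost at most $q-h$, and consider a family of fewer than $\exp(hw/2N)$ clauses. Then $\sigma$ extends to a position, of cost larger by at most $h$, under which each clause of the family is satisfied or has at most $w$ unassigned literals.*

*Proof.* Call a clause wide if it is not yet satisfied and has more than $w$ unassigned literals. If there are wide clauses, some unassigned literal occurs in a fraction at least $w/2N$ of them. By Lemma 2 we can make it true at an extra cost of at most one. Extension creates no wide clause, so none is left after $h$ rounds. ∎

The instance at a position can be contracted to a pure 3-SAT formula. A *substitution* $\pi$ replaces each variable by a constant or a literal. A formula $G$ *covers* $\pi(F)$ if, after substitution, each clause of $F$ contains the constant True, two opposite literals, or a clause of $G$. In that case $\pi$ turns every solution of $G$ into a solution of $F$.

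Given a closed set $B$, start with each variable outside $B$ in a class of its own, of which it is the root. Each member of a class will be replaced by the root or its negation. While some clause of $F$ meets exactly two classes, do the following:

1. Pick one literal of the clause in each of the two classes.
2. Merge the classes. Replace the second root by the first or its negation, so that the two picked literals become opposite.
3. Join the two picked variables by an edge labelled by the clause, and call the clause *used*.

Ties are broken by a fixed rule. Each class is spanned by a tree of such edges.

**Lemma 4.** *Every class has at most $L+1$ variables. At the end, every unused clause that is not inside $B$ meets at least three classes.*

*Proof.* A class $Y$ carries $|Y|-1$ used clauses, all inside $B\cup Y$ and none inside $B$. By induction, a newly formed class has at most $2(L+1)$ variables, so (2) applies. It gives $|Y|\ge(1+1/L)(|Y|-1)$, that is, $|Y|\le L+1$. An unused clause meeting only the class $Y$ would give $|Y|\ge(1+1/L)|Y|$, which is impossible. No clause meets exactly two classes when the procedure stops. ∎

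From each unused clause not inside $B$, keep three literals in distinct classes and rewrite them in terms of the roots. Let $R_B$ be the resulting set of at most $M$ 3-clauses. For any position $\sigma$ on $B$, the class replacements together with $\sigma$ form a substitution $\pi$, and $R_B$ covers $\pi(F)$.

The next estimate holds for all closed sets at once, with no union bound over them.

**Lemma 5.** *There is $K=K(k,\alpha)$ such that, for every set $S$ of 3-clauses,*

$$\Pr\big[F\text{ is sparse and }S\subseteq R_B\text{ for some closed }B\big]\le(K/N^2)^{|S|}.$$

*Proof.* On this event $F$ contains the following witness, which does not mention $B$.

- For each variable occurring in $S$, there is a tree of at most $L+1$ variables rooted at it. Each edge is labelled by the index of a clause of $F$ containing both its ends.
- For each clause of $S$, there is one vertex in each of its three trees, and the index of a clause of $F$ containing these three distinct variables.

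All these indices are distinct, so the requirements concern independent clauses. A clause contains $j$ given variables with probability at most $(k/N)^j$.

We bound the expected number of witnesses. Grow each tree one edge at a time. There are at most $L$ choices for the old end, $N$ for the new end and $M$ for the label, so an edge contributes a factor at most $L\alpha k^2$. A tree thus contributes at most $\Lambda=\sum_{j=0}^L(L\alpha k^2)^j$, and there are at most $3|S|$ trees. Each clause of $S$ contributes at most $(L+1)^3M(k/N)^3$. The bound follows with $K=\Lambda^3(L+1)^3\alpha k^3$. ∎

We use the following result of Frankston, Kahn, Narayanan and Park [18, Theorem 1.6], which builds on work of Alweiss, Lovett, Wu and Zhang. A finite list of subsets of a set $X$, with repeats allowed, is *$\kappa$-spread* if each $S\subseteq X$ is contained in at most a fraction $\kappa^{-|S|}$ of its members.

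**Spread theorem.** *There is an absolute constant $K_0$ such that, for every $\kappa$-spread list of sets of size at most $\ell$, a uniformly random subset of $X$ with $\lceil K_0\kappa^{-1}|X|\ln\ell\rceil$ elements contains a member of the list, with probability tending to one as $\ell\to\infty$.*

To handle learned clauses we allow a little brute force at each position. Put

$$w_0=(2b/\varepsilon)\ln N .$$

A clause $E$ is *obvious* at $\sigma$ if there is a set $Y$ of at most $(L+2)w_0$ unassigned variables such that every extension of $\sigma$ to $Y$ satisfies $E$ or falsifies a clause of $F$. Given $Y$, this can be checked in polynomial time, and it shows that $F\wedge\sigma$ implies $E$. Clauses of $F$ are obvious, and so are clauses satisfied by $\sigma$. A position is *condemned* if some easy formula consists entirely of clauses that are obvious at it.

**Proposition.** *Assume H. Then w.h.p. $F$ is sparse and has no condemned position.*

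*Proof.* Define a new proof system $V^*$. A proof for a formula $G$ lists:

- a formula $F$ on $N$ variables and a partial assignment $\sigma$;
- a substitution $\pi$ that agrees with $\sigma$;
- a formula $\Phi$ with a $V$-proof;
- a set $Y$ for each clause of $\Phi$.

The verifier checks the $V$-proof, checks that $G$ covers $\pi(F)$, and uses the sets $Y$ to check that each clause of $\Phi$ is obvious at $\sigma$. This takes polynomial time. A solution of $G$ would give a solution of $F\wedge\sigma$, hence of $\Phi$, so $V^*$ is sound.

Suppose that, for some $\eta>0$ and infinitely many $N$, at least a fraction $\eta$ of the instances $F$ are sparse and have a condemned position. For each such instance choose one condemned position, with domain $B(F)$, and list the sets $R_{B(F)}$. These are subsets, of size at most $M$, of the set $X$ of all $8\binom N3$ 3-clauses. By Lemma 5, a nonempty $S$ lies in at most a fraction

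$$\eta^{-1}(K/N^2)^{|S|}\le\big(K/\eta N^2\big)^{|S|}$$

of the members. The list is therefore $\kappa$-spread with $\kappa=\eta N^2/K$, and

$$K_0\kappa^{-1}|X|\ln M\le CN\ln N$$

for some constant $C$.

Let $G$ be a random 3-SAT instance with $\lceil CN\ln N\rceil$ clauses. W.h.p. its clauses are distinct, and given this they form a uniform subset of $X$. By the spread theorem, along our sequence of sizes, w.h.p. $G\supseteq R_{B(F)}$ for some listed $F$. Then $G$ covers $\pi(F)$, where $\pi$ is the substitution of the chosen condemned position. So $G$ has a $V^*$-proof of polynomial length, contradicting H. Lemma 1 completes the proof. ∎

We can now go through the regimes of [3]. For 3-SAT at ratios below $3.003$, GUC with limited backtracking finds a solution in polynomial time [21], and no large tree has to be refuted.

Above the threshold, the algorithm must complete a search tree or derive the empty clause. The two arguments below are adversary games in the style of [22].

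*Proof of Theorem 1.* By the Proposition, we may suppose that $F$ is sparse and has no condemned position.

(a) Let $j\le h$ be an integer. We claim that if the assignment $\tau$ of a node is contained in a position $\sigma$ of cost at most $j$, then its subtree has at least $2^{h-j}$ leaves. This is trivial for $j=h$. For $j<h$ we use induction on the height of the subtree.

The node is not a leaf, since otherwise the easy formula $F\wedge\tau$ would condemn $\sigma$. Let $x$ be its splitting variable. If $\sigma$ assigns $x$, then one child is contained in $\sigma$. If not, Lemma 2 places each of the two children in a position of cost at most $j+1$. The claim follows in both cases. The empty position at the root gives at least $2^h\ge2^{\varepsilon N}$ leaves.

(b) Let $A$ be the closure of the variables of $D$. Then $d_1(A)\le|D|\le h$, and (1) gives $|A|\le16|D|\ln\alpha$. Suppose that the clauses inside $A$ do not imply $D$. Then some position on $A$ falsifies $D$, that is, makes all its literals false. We shall construct a condemned position.

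The derivation has at most $2^{\varepsilon^2N}<\exp(h^2/2N)$ clauses. Lemma 3 with $w=h$ extends our position to $\sigma_0$, with domain $B_0$ and cost at most $2h$. Under $\sigma_0$, each derived clause is satisfied or has at most $h$ unassigned literals.

Call a clause *safe* if no position extending $\sigma_0$ falsifies it. Since $D$ is not safe, the derivation has a first unsafe clause $D_i$. All the clauses of $\Gamma_i$ are safe.

Take a position extending $\sigma_0$ that falsifies $D_i$. The clause $D_i$ is not satisfied by $\sigma_0$, so it has at most $h$ variables outside $B_0$. By Lemma 2(i), we can restrict the position to the closure of $B_0$ together with these variables. The result is a position $\sigma_1$ of cost at most $3h$ that extends $\sigma_0$ and falsifies $D_i$.

Next, $|\Gamma_i|\le N^b<\exp(hw_0/2N)$. Lemma 3 extends $\sigma_1$ to $\sigma_2$, with domain $B_2$ and cost at most $4h$. Under $\sigma_2$, each clause of $\Gamma_i$ is satisfied or has at most $w_0$ unassigned literals.

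We enlarge the domain once more, so that later closures add few variables. Let $B_3$ minimize $d_2$ among the small supersets of $B_2$. By (1),

$$d_1(B_3)\le2d_2(B_3)\le2d_2(B_2)\le8h .$$

For a small $W\supseteq B_3$, write $n'=|W\setminus B_3|$ and $e'=e(W)-e(B_3)$. Minimality gives

$$n'\ge(1+2/L)\,e'. \tag{3}$$

In particular $B_3$ is closed, and $\sigma_2$ extends to a position $\sigma_3$ on it.

Let $E\in\Gamma_i$ be a clause not satisfied by $\sigma_3$. Let $W$ be the closure of $B_3$ together with the at most $w_0$ unassigned variables of $E$. It exists because $8h+w_0\le q$, and it satisfies

$$n'-(1+1/L)\,e'\le w_0 .$$

With (3), this gives $e'\le Lw_0$ and $n'\le(L+2)w_0$. An extension of $\sigma_3$ to $W$ that falsifies no clause of $F$ is a position extending $\sigma_0$. It assigns all the variables of the safe clause $E$, and so satisfies $E$. Hence $E$ is obvious at $\sigma_3$.

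The other clauses of $\Gamma_i$, and the unit clauses of $\neg D_i$, are satisfied by $\sigma_3$. The easy formula $F\wedge\Gamma_i\wedge\neg D_i$ therefore condemns $\sigma_3$, a contradiction. ∎

In the intermediate regime the instance is satisfiable, but the first descent crosses into the unsatisfiable phase. Close to the threshold, no polynomial-time inference repairs this error quickly.

**Theorem 2.** *Assume H and let $k=3$. There are $\delta,t,\varepsilon'>0$ such that the following holds for $\alpha_C-\delta<\alpha<\alpha_C$ and every $V$ and $b$, with probability bounded away from zero as $N\to\infty$. The instance is satisfiable, and the first GUC descent assigns $\lfloor tN\rfloor$ variables without contradiction. The resulting assignment $\sigma$ extends to no solution, and every derivation containing a clause falsified by $\sigma$ has length greater than $2^{\varepsilon'N}$.*

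Thus a solver that begins with this descent, and retracts part of $\sigma$ only after deriving a clause that $\sigma$ falsifies, takes exponential time with constant probability.

*Proof.* Since $3<\alpha_C<6$, we may assume $3\le\alpha\le6$. We use the standard analysis of GUC [21]. For small fixed $t$, with probability bounded away from zero, the descent reaches depth $\lfloor tN\rfloor$ with no empty or unit clause. Given their numbers, the remaining 2- and 3-clauses are independent and uniform on the $n=N-\lfloor tN\rfloor$ remaining variables. Their ratios to $n$ are w.h.p.

$$\alpha_2=\tfrac34\alpha\,t(2-t)+\ln(1-t)+o(1),\qquad\alpha_3=\alpha(1-t)^2+o(1).$$

We first show that this residual instance is unsatisfiable. Let $P(m_2,m_3)$ be the probability of satisfiability when the numbers of 2- and 3-clauses are Poisson with means $m_2$ and $m_3$. Suppose that a satisfiable formula has $f$ variables that take the same value in all its solutions. A new $j$-clause makes it unsatisfiable with probability $2^{-j}\binom fj/\binom nj$. For $j=2$ this is at least twice the value for $j=3$. Hence $-\partial P/\partial m_2\ge-2\,\partial P/\partial m_3$, and

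$$P(m_2,m_3)\le P(0,m_3+2m_2).$$

For small $t$, uniformly in $\alpha\in[3,6]$,

$$\alpha_3+2\alpha_2=\alpha+(\alpha-2)t+O(t^2)+o(1)\ge\alpha+t/2 .$$

Take $\delta\le t/4$. Comparing with Poisson counts of slightly smaller means shows that the residual instance is w.h.p. unsatisfiable.

It has, however, no small unsatisfiable part. By [6], there is $\beta>0$ such that $n/2$ random 2-clauses together with $6n$ random 3-clauses w.h.p. have no resolution refutation shorter than $2^{\beta n}$. For small $t$, the same holds for the residual instance by monotonicity. An unsatisfiable formula on $v$ variables has a resolution refutation of length at most $2^{v+1}$. So every residual subformula on at most $\beta n/2$ variables is satisfiable.

Let $\varepsilon_6$ be the value of $\varepsilon$ at $\alpha=6$, and set $\varepsilon'=\varepsilon_6^2$. Choose $t\le\varepsilon_6$ small enough for the statements above, and such that $16t\ln6<\beta(1-t)/2$. A clause $D$ falsified by $\sigma$ has at most $tN$ literals. Suppose it occurs in a derivation of length at most $2^{\varepsilon'N}$. By Theorem 1(b), it is implied by clauses of $F$ on at most $16tN\ln6$ variables. Restricted by $\sigma$, these clauses form an unsatisfiable residual subformula on fewer than $\beta n/2$ variables, a contradiction.

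Finally, $F$ is w.h.p. satisfiable because $\alpha<\alpha_C$. ∎

In conclusion, under H the exponential cost found in [3] for unsatisfiable instances persists whatever polynomial-time inference accompanies the search. For search trees on 3-SAT, so does the $1/\alpha$ law, up to a factor $\ln\alpha$. The hypothesis enters only at the end of the Proposition. Without it, the argument is an unconditional reduction: a search that beats Theorem 1 on a fixed fraction of instances yields polynomial-size refutations of almost all 3-SAT instances with $CN\ln N$ clauses, for some constant $C$. We have not shown that hardness at constant ratios would suffice, nor that the exponent in (b) is optimal. Solvers that split on inequalities or parities, or that keep new variables between steps, lie outside both models.

## TABLE

| Splitting | Inference | $\omega$ | Status |
|---|---|---|---|
| GUC | unit propagation | $\simeq0.292/\alpha$ | predicted [3]; expected size [4] |
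| fixed order | unit propagation | $O(1/\alpha)$ | proved [8] |
| arbitrary | unit propagation | $\ge\alpha^{-1-o(1)}$ | proved [9] |
| arbitrary | any polynomial-time pruning | $\ge c_3/(\alpha\ln\alpha)$ | Theorem 1(a), under H |
| arbitrary | any polynomial-time learning of implied clauses | $\ge c_3^2/(\alpha\ln\alpha)^2$ | Theorem 1(b), under H |

**Table 1:** Exponent $\omega$ of the complexity $2^{N\omega}$ of refuting random 3-SAT at large fixed ratio $\alpha$.
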